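# Noise-Free Bandit Game on Arbitrary Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial bandit game with a lossless arm when the feedback is given by an arbitrary directed graph on $K$ arms. For every graph and every number of rounds $T$, we determine the minimax loss up to a factor $O(\ln\ln K)$. On every undirected graph with self-loops, this loss also determines the long-run minimax regret of the unrestricted game up to such a factor. For directed graphs with self-loops and a given independence number, we find the worst-case loss and regret up to universal constants.

**Keywords:** Online learning · Bandit problem · Feedback graph

## 1 Introduction

This paper asks how the value of the noise-free bandit game depends on what the player sees. The game, in which one of $K$ arms never incurs a loss, is due to Nakamura, Helmbold and Warmuth [12,13]. They noted that its value is $\sum_{n=2}^K1/n$ under full information, and proved that it tends to $K-1$ under bandit feedback. These are two instances of the feedback graphs of Mannor and Shamir [11], where playing an arm reveals the losses of its out-neighbors. For other graphs, upper bounds follow from small-loss regret bounds [9,10]. The strongest we know is that of Zhang et al. [15], which gives loss $\tilde O(\alpha)$ on strongly observable graphs with independence number $\alpha$.

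Logarithmic gaps also remain when no lossless arm is promised. For undirected graphs with self-loops and large $T$, the minimax regret lies between the orders $\sqrt{\alpha T}$ [11] and $\sqrt{\alpha T\ln(2K/\alpha)}$ (Eldowa et al. [5]). Chen, He and Zhang [4] found its order for disjoint unions of cliques and some other families. For directed graphs, the upper bounds $\sqrt{\alpha T}\ln(KT)$ [1] and $\sqrt{\alpha T\ln^3K}$ [16] are known. Kocák and Carpentier [6] describe the dependence on the horizon up to logarithmic factors.

We prove three results.

- On every directed graph and at every horizon, the noise-free value is given up to $O(\ln\ln K)$ by one formula (Theorem 8). As $T\to\infty$ the formula becomes $\sum_{n=2}^K1/\rho_n$, where $\rho_n$ is the least spectral radius of an induced subgraph on $n$ arms. This recovers both values above exactly.
- On every undirected graph with self-loops, the minimax regret for $T\ge K^3$ is $\sqrt{T\cdot(\text{noise-free value})}$ up to $O(\ln\ln K)$ (Theorem 14). The general bounds above leave a gap of up to $\sqrt{\ln K}$.
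- Over directed graphs with self-loops, the worst-case regret for $T\ge K^3$ is $\Theta(\sqrt{\alpha T}\ln(2K/\alpha))$ (Theorem 16). Directed graphs are thus harder than undirected ones by an unbounded factor. Corollary 10 is the noise-free counterpart.

Our adversaries hide one good arm among independent losses, following Auer et al. [2]. In [12] this is done with equal loss rates, whereas we choose the rates by an eigenvalue problem. For disjoint cliques, the resulting logarithmic factor is the one found in [4]. Our noise-free player solves a one-round minimax problem, in the spirit of [8]. The regret upper bounds start from minimax duality [3] and the analysis of Thompson sampling [14] with a square-root potential [7]. To these we add a stopping-time argument that extracts sparse induced subgraphs from the posterior.

## 2 Problem Setting

Let $K\ge2$, $[K]=\{1,\dots,K\}$ and $\kappa=\ln\ln(16K)$. For a vector $r$ and a set $S$, put $r(S)=\sum_{v\in S}r_v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

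A *feedback graph* is a directed graph $G$ on $[K]$, known to both sides. We write $a\to v$ for an edge, say that $a$ *observes* $v$, and set $N(a)=\{v:a\to v\}$. Self-loops are optional, and $G$ is *reflexive* if it has all of them. It is *undirected* if $\to$ is symmetric. Its *independence number* $\alpha$ is the largest size of a set with no edge between distinct members.

In round $t=1,\dots,T$, the adversary selects $\ell_t\in[0,1]^K$ and the player simultaneously selects an arm $I_t$, possibly at random. The player loses $\ell_{t,I_t}$ and sees only the values $\ell_{t,v}$ with $v\in N(I_t)$. We consider two minimax values.

- $V_T(G)$ is the minimax expected total loss against an adaptive adversary that must leave some arm with total loss zero.
- $R_T(G)$ is the minimax expected regret, relative to the best arm, against an oblivious adversary with no such obligation.

*Example 1.* In the reflexive transitive tournament, $a\to v$ exactly when $a\le v$. Suppose that the lossy arms fail independently at a common rate. Playing arm 1 then exposes all of them at expected loss $O(\ln K)$. If the rates halve from each arm to the next, one unit of loss exposes only $O(1)$ arms on average. The horizon limits this device, since an arm with a tiny rate is almost free to play. We write $G_{K,\alpha}$ for the disjoint union of $\alpha$ such tournaments, of sizes $\lfloor K/\alpha\rfloor$ or $\lceil K/\alpha\rceil$.

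## 3 Player's and Adversary's Strategies

Both strategies come from the following problem. Here $r_a$ is the loss rate of arm $a$, and $d$ bounds the number of arms of $S$ exposed per unit of loss.

*Problem 2.* Given $S\subseteq[K]$ and $\varepsilon\in(0,1]$, minimize $d\ge0$ subject to
$$r\in[\varepsilon,1]^K,\qquad r(S\cap N(a))\le d\,r_a\quad\text{for all }a\in[K].\tag{1}$$

Denote the minimum by $\rho_\varepsilon(S)$ and let $\rho_{\varepsilon,n}=\min_{|S|=n}\rho_\varepsilon(S)$. This is nondecreasing in $n$. With $1/0=\infty$, define
$$\Lambda(\varepsilon)=\sum_{n=2}^K\frac1{\rho_{\varepsilon,n}},\qquad U_T(G)=\min\Big\{T,\ \inf_{0<\varepsilon\le1}\big(\varepsilon T+\Lambda(\varepsilon)\big)\Big\}.\tag{2}$$

The player keeps the set $S$ of arms on which no loss has been seen. It uses a distribution $p$ on $[K]$ such that
$$\sum_ap_a\Big(\ell_a-\frac{\ell(S\cap N(a))}{\rho_\varepsilon(S)}\Big)\le\varepsilon\quad\text{for all }\ell\in[0,1]^K.\tag{3}$$

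**Algorithm 1.** Eliminate$[\varepsilon]$

```
S ← [K]
for t = 1, ..., T do
    if |S| = 1 then play the arm in S
    else draw I_t from a distribution p satisfying (3)
    remove from S every arm on which a positive loss is observed
end
```

**Algorithm 2.** Hide$[S,r]$

```
draw j uniformly from S
for t = 1, ..., T do
    give arm j loss 0
    independently give each v ≠ j loss 1 with probability 1 − exp(−r_v),
        and loss 0 otherwise
end
```

*Example 3.* Full information has $\rho_{\varepsilon,n}=n$, and bandit feedback has $\rho_{\varepsilon,n}=1$. In general, $\rho_\varepsilon(S)$ decreases to the spectral radius of the adjacency matrix of $G[S]$ as $\varepsilon\to0$. Indeed, the constraints with $a\in S$ give the Collatz–Wielandt formula. The others are met by setting $r=1$ outside $S$ and scaling $r$ down on $S$.

## 4 Upper and Lower Loss Bounds

**Lemma 4.** *If $\Lambda(\varepsilon)<\infty$, then Eliminate$[\varepsilon]$ is well defined, and its expected loss in the noise-free game is at most $\varepsilon T+\Lambda(\varepsilon)$.*

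*Proof.* Suppose that no $p$ satisfies (3). By the minimax theorem, some $\ell\in[0,1]^K$ has $\ell_a>\varepsilon+\ell(S\cap N(a))/\rho_\varepsilon(S)$ for every $a$. Then $r=\ell$ satisfies (1) with some $d<\rho_\varepsilon(S)$, a contradiction.

Consider a round with $|S|=n\ge2$, and let $k$ be the number of arms removed. Since $k\ge\ell_t(S\cap N(I_t))$, the conditional expected loss is at most $\varepsilon+\mathbb E[k]/\rho_{\varepsilon,n}$. By monotonicity,
$$k/\rho_{\varepsilon,n}\le\sum_{i=n-k+1}^n1/\rho_{\varepsilon,i}.$$
A lossless arm is never removed, so summing over the rounds proves the claim. □

For the lower bound, we must show that the player cannot aim its observations at the arms that look promising. In the next lemma, $Z_v$ will be a likelihood ratio and $c_a$ the effort spent on arm $a$. The inequality holds for all $c$ at once, so $c$ may depend on the $Z_v$.

**Lemma 5.** *Let $M\ge1$. Let $A$ be a nonnegative matrix with row sums at most $d$ and entries at most $d/M$, in which $k$ rows have sum greater than $d/\sqrt M$. Let $Z_v\in[0,2\sqrt M]$ be independent random variables, one for each column, with means at most $1$. Then there is a random variable $W\ge0$ with $\mathbb EW\le ke^{-5\sqrt M}$ such that, for every vector $c\ge0$,*
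$$\sum_vZ_v\,\mathbf 1\Big\{\sum_ac_aA_{av}\ge1\Big\}\le32d\sum_ac_a+W.$$

*Proof.* We may assume $d>0$. Put $f_a(u)=\sum_vZ_v\min\{1,uA_{av}/d\}$. The left side is at most $\sum_af_a(dc_a)$. If row $a$ has sum at most $d/\sqrt M$, then $f_a(u)\le2u$.

Fix any other row, and let $u=2^iM$ with $i\in\mathbb Z$. Then $f_a(u)$ has mean at most $u$, and its summands are independent and at most $\beta=2\sqrt M\min\{1,2^i\}$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{f_a(u)/\beta}\le e^{2u/\beta}$. Since $y_+\le\beta e^{y/\beta}$, it follows that
$$\mathbb E\big(f_a(u)-16u\big)_+\le\beta e^{-14u/\beta}=2\sqrt M\min\{1,2^i\}\,e^{-7\sqrt M\max\{1,2^i\}}.$$
Let $W_a$ be the sum of these positive parts over $i\in\mathbb Z$. Then
$$\mathbb EW_a\le6\sqrt Me^{-7\sqrt M}\le e^{-5\sqrt M}.$$
As $f_a$ is nondecreasing, $f_a(u)\le32u+W_a$ for all $u\ge0$. Take $W$ to be the sum of the $k$ variables $W_a$. □

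Call a solution $(r,d)$ of (1) *$M$-light* if $r_v\le(d/M)r_a$ for every edge $a\to v$ with $v\in S$. Every solution is $1$-light.

**Lemma 6.** *Let $n=|S|\ge2$ and $1\le M\le n$, and let $(r,d)$ be an $M$-light solution of (1). Let $k$ be the number of arms $a$ with $r(S\cap N(a))>dr_a/\sqrt M$, and suppose that $ke^{-5\sqrt M}\le n/100$. Then every player has expected loss*
$$\gtrsim\min\Big\{\varepsilon T,\ \frac nd\ln(1+M)\Big\}$$
*against Hide$[S,r]$. The condition on $k$ holds if $M=1$, if $k\le n$, or if $\sqrt M\ge1+\ln K$.*

*Proof.* The last sentence follows from $e^{-5}<1/100$ and the fact that $k=0$ when $M=1$. Set
$$x=\tfrac18\ln(1+M),\qquad L=\min\Big\{\varepsilon T,\frac{nx}{320d}\Big\},$$
so that $e^x\le\min\{2\sqrt M,\,0.6n\}$. Call $r_a$ the *price* of playing $a$. Playing any arm other than the hidden one has expected loss at least half its price. Let $\tau$ be the first round in which the total price reaches $L$. Since $L\le\varepsilon T$, we have $\tau\le T$.

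Generate the observations from independent unit-rate Poisson processes, one per arm. The $i$th observation of $v$ is $1$ if its process has a point in $((i-1)r_v,ir_v]$. Call this law $P_0$. Deleting the points of arm $j$ gives the law $P_j$ of play when $j$ is hidden. Let $Z_j=e^x$ if process $j$ has no point in $[0,x]$, and $Z_j=0$ otherwise. Under $P_0$ the $Z_j$ are independent with mean $1$.

The *exposure* of $j$ is $r_j$ times the number of observations of $j$. Define two events.

- $E_j$: the exposure of $j$ reaches $x$ in a round before $\tau$.
- $F_j$: $E_j$ fails, and $j$ accounts for more than half of the price paid in rounds $1,\dots,\tau$.

An arm is chosen before its observations are read. Hence both events depend on process $j$ only through $[0,x]$, and
$$P_j(E_j)=\mathbb E_0[Z_j\mathbf 1_{E_j}],\qquad P_j(F_j)=\mathbb E_0[Z_j\mathbf 1_{F_j}].$$

The events $F_j$ are disjoint, so $\sum_{j\in S}P_j(F_j)\le e^x\le0.6n$. Next apply Lemma 5 with $A_{av}=\mathbf 1\{a\to v\}r_v/r_a$ for $v\in S$. Let $xc_a$ be the price paid for $a$ before round $\tau$. This gives
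$$\sum_{j\in S}P_j(E_j)\le32dL/x+n/100\le0.11n.$$
For uniform $j$, neither event occurs with probability at least $1/4$. In that case a price of at least $L/2$ is paid for arms other than $j$. The expected loss is therefore at least $L/16$. □

A solution can be made light unless $d$ is close to $1$ or to $\varepsilon$.

**Lemma 7.** *Let $(r,d)$ satisfy (1) for $S$ and $\varepsilon$, with $d>0$. Suppose that $0<2\ln M\le\min\{|\ln d|,\ln(d/\varepsilon)\}$. Then some $S'\subseteq S$ with $|S'|\ge|S|/8$ has an $M$-light solution $(r',d)$ for the same $\varepsilon$.*

*Proof.* Put $h=|\ln d|$. Classify $v\in S$ by the residue of $\lfloor2\ln(r_v)/h\rfloor$ modulo $4$, and by whether $r_v>d/M$. Let $S'$ be the largest of the eight classes. On $S'$, put $r'=r/M$ if its rates exceed $d/M$, and $r'=r$ otherwise. Put $r'=1$ outside $S'$. Since $d/M^2\ge\varepsilon$, the pair $(r',d)$ satisfies (1) for $S'$.

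Consider an edge $a\to v$ with $v\in S'$. By (1), $r_v\le dr_a\le d$, so $r'_v\le d/M$. This settles the case $a\notin S'$.

If $a\in S'$, let $y=\ln(r'_v/r'_a)=\ln(r_v/r_a)\le\ln d$. Were $y>\ln d-\ln M$, we would have $h/2<|y|<3h/2$. This is impossible for two arms with the same residue. □

**Theorem 8.** *For every feedback graph $G$ and every $T\ge1$,*
$$\frac{U_T(G)}{\kappa}\lesssim V_T(G)\le U_T(G).$$
*The lower bound is forced by an oblivious adversary of the form Hide$[S,r]$.*

*Proof.* The upper bound follows from Lemma 4 and $V_T\le T$. For the lower bound, take $\varepsilon=U_T/(2T)$. By (2), both $\varepsilon T$ and $\Lambda(\varepsilon)$ are at least $U_T/2$. Write $q_n=\rho_{\varepsilon,n}$. If $q_2=0$, Lemma 6 with $M=1$ finishes the proof. Otherwise (1) implies $q_n\ge\varepsilon$ for all $n\ge2$. Define
$$\Delta_n=\min\{|\ln q_n|,\ \ln(q_n/\varepsilon),\ \ln n\},\qquad D=5+4\ln(1+\ln K).$$
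Let $\phi_n=\Delta_n$ if $\Delta_n\ge D$, and $\phi_n=1$ otherwise.

For each $n\ge2$, some Hide adversary forces loss $\gtrsim\min\{\varepsilon T,n\phi_n/q_n\}$. If $\Delta_n<D$, this is Lemma 6 with $M=1$. If $\Delta_n\ge D$, apply Lemma 7 and then Lemma 6 with $M=e^{\Delta_n/2}$. The hypotheses hold because $\sqrt M\ge1+\ln K$ and $M\le\sqrt n\le n/8$.

It remains to prove $\Lambda(\varepsilon)\lesssim\kappa\mu$, where $\mu=\max_{n\ge2}n\phi_n/q_n$. Group the indices $n$ by $i=\lfloor\ln(q_n/q_2)\rfloor$, and let $n_i$ be the largest index in a nonempty group $i$. That group contributes at most
$$\frac{n_i}{q_2e^i}\le\frac{e\mu}{\phi_{n_i}}$$
to $\Lambda(\varepsilon)$. By the left expression, the groups with $n_i\le e^{i/2}$ contribute $O(1/q_2)=O(\mu)$ in total.

Every other group has $i<2\ln K$ and $\Delta_{n_i}\ge\delta_i/2-1$, where $\delta_i$ is the distance from $i$ to the set $\{0,\ln(1/q_2),\ln(\varepsilon/q_2)\}$. There are $O(D)=O(\kappa)$ groups with $\delta_i\le4D$, and each contributes at most $e\mu$. The rest have $\phi_{n_i}\ge\delta_i/4$. The sum of $1/\delta_i$ over these $O(\ln K)$ distinct integers is $O(\kappa)$. □

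In particular, the adaptivity exploited in [12] gains at most a factor $O(\kappa)$ on any graph.

**Corollary 9.** *Let $\rho_n$ be the least spectral radius of an induced subgraph of $G$ on $n$ arms. Then*
$$\frac1\kappa\sum_{n=2}^K\frac1{\rho_n}\lesssim\sup_TV_T(G)\le\sum_{n=2}^K\frac1{\rho_n}.$$
*The loss is bounded in $T$ if and only if every two arms without self-loops observe each other.*

*Proof.* The function $\Lambda$ is nonincreasing, so $\min\{\varepsilon T,\Lambda(\varepsilon)\}\le U_T\le\Lambda(0+)$ for every $\varepsilon$. Hence $U_T\to\Lambda(0+)$, which equals $\sum_{n\ge2}1/\rho_n$ by Example 3. This sum is finite exactly when every pair of arms spans a cycle. □

**Corollary 10.** *Let $T\ge K^2$ and $s=\min\{K,\alpha\ln T\}$. The maximum of $V_T(G)$ over reflexive graphs with $K$ arms and independence number $\alpha$ is $\asymp s\ln(1+K/s)$.*

*Proof.* Take $\varepsilon=1/T$ and $J=\lfloor\log_2T\rfloor+1$. Given a solution of (1) with $|S|=n$, at least $n/J$ arms of $S$ have rates within a factor $2$ of one another. Each of them observes at most $2d$ of them, itself included. Turán's theorem gives $\alpha\ge n/(4dJ)$. Thus $\rho_{\varepsilon,n}\ge\max\{1,n/(4\alpha J)\}$, and Lemma 4 gives the upper bound.

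For the lower bound, take $G_{K,\alpha}$, $S=[K]$ and $q=\lceil K/\alpha\rceil$. Give the $i$th arm of each tournament the rate $T^{-i/(2q)}$. Summing a geometric series shows that (1) holds with $\varepsilon=T^{-1/2}$ and $d=1+2q/\ln T\asymp K/s$. Rates do not increase along edges, so the solution is $\min\{d,K\}$-light. Lemma 6 applies with $k\le n=K$ and $\varepsilon T\ge K$. □

Thus the logarithms hidden in the bound of [15] cannot all be removed. At $T=K^2$, a single tournament already costs $\Theta(\ln^2K)$.

*Remark 11.* The factor $\kappa$ in Theorem 8 cannot be reduced. For $b=1,\dots,B$, let part $b$ consist of $c_b=2^{B-b}$ disjoint reflexive cliques of size $2^{2^b}$, and let $K_b$ be its size. Join different parts by all edges, so that $\kappa\asymp B$. For $n\le K_b$ we have $\rho_{1/K,n}\le\lceil n/c_b\rceil$. Summing over $K_{b-1}<n\le K_b$ and $b\ge2$ gives $U_T\ge\Lambda(1/K)\gtrsim B2^B$ for $T\ge K^2$.

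On the other hand, weight each part by the product over its cliques of one plus the number of surviving arms, or by zero if no arm survives. Choose a part in proportion to its weight, then a uniform nonempty clique in it, then a uniform surviving arm. The expected relative decrease of the total weight is at least half the expected loss. The total weight starts at most $Be^{2^B}$ and stays at least $1$, so $V_T\lesssim2^B$.

## 5 Regret Bounds

In this section $G$ is reflexive. Let $n(d)$ be the largest size of a set in which every arm is observed by at most $d$ members of the set. For $b=0,1,2,\dots$, put
$$d_b=2^{2^b-1},\qquad\alpha_b=\frac{n(d_b)}{d_b},\qquad\lambda_b=2^b\alpha_b,\qquad\lambda=\max_b\lambda_b.$$
Note that $\alpha_0=\alpha$. Only $O(\kappa)$ indices have $d_b<K$, and the others satisfy $\lambda_{b+1}\le\lambda_b/2$. Hence
$$\sum_b\lambda_b\lesssim\kappa\lambda,\qquad\sum_b\sqrt{\lambda_b}\lesssim\kappa\sqrt\lambda.\tag{4}$$
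We also use that every $y\in[0,1]^K$ satisfies
$$\sum_vy_v-\frac1{d_b}\sum_{a\to v}y_ay_v\le n(d_b).\tag{5}$$
To see this, select each $v$ independently with probability $y_v$. Discard the arms observed by at least $d_b$ other selected arms, and bound their expected number by Markov's inequality.

**Lemma 12.** *For every $T$, we have $R_T(G)\lesssim\sqrt{\alpha T}\ln(2K/\alpha)$. If $G$ is undirected, then also $R_T(G)\lesssim\sqrt T\sum_b\sqrt{\lambda_b}$.*

*Proof.* The player can round observed losses at random, so we may assume binary losses. By the minimax theorem for finite games, it suffices to bound the regret under an arbitrary known prior on loss tables.

Let $j^*$ be the best arm, and let $\pi_t$ be its posterior distribution before round $t$. The player draws $I_t$ from $\pi_t$. Write $\mathbb E_t$ for expectation given the history before round $t$. For $\pi_t(v)>0$ put
$$o_t(v)=\sum_{a\to v}\pi_t(a),\qquad g_t(v)=\big|\mathbb E_t[\ell_{t,v}]-\mathbb E_t[\ell_{t,v}\mid j^*=v]\big|.$$
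The regret is at most $\mathbb E\sum_{t,v}\pi_t(v)g_t(v)$.

Given the history, let $P_a$ be the law of the observation produced by arm $a$. Let $P'_a$ be its law given also $j^*=v$. Bayes' rule gives
$$\mathbb E_t\sqrt{\pi_{t+1}(v)}=\sqrt{\pi_t(v)}\sum_a\pi_t(a)\sum_z\sqrt{P_a(z)P'_a(z)}.$$
If $a\to v$, the two laws have total variation distance at least $g_t(v)$, so the inner sum is at most $1-g_t(v)^2/2$. Otherwise it is at most $1$. Telescoping from a stopping time $\tau$ yields
$$\mathbb E_\tau\sum_{t\ge\tau}\sqrt{\pi_t(v)}\,o_t(v)\,g_t(v)^2\le2\sqrt{\pi_\tau(v)}.\tag{6}$$

For $x\le\gamma$ in $\{1,\frac12,\frac14,\dots\}$, say that $(t,v)$ has *type* $(x,\gamma)$ if $\pi_t(v)\in(x/2,x]$ and $o_t(v)\in(\gamma/2,\gamma]$. Summing over the pairs of this type, define
$$m_{x,\gamma}=\mathbb E\sum\pi_t(v),\qquad Q_{x,\gamma}=\mathbb E\sum\pi_t(v)g_t(v)^2.$$
By Cauchy–Schwarz, any collection of types contributes at most $(\sum m_{x,\gamma})^{1/2}(\sum Q_{x,\gamma})^{1/2}$ to the regret.

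Fix $t,\gamma,b$. Apply (5) with $y_v=d_b\pi_t(v)/(2\gamma)$ on the arms having $o_t(v)\le\gamma$ and $\pi_t(v)\le\gamma/d_b$, and with $y_v=0$ elsewhere. It shows that these arms have total posterior mass at most $4\gamma\alpha_b$. Therefore
$$\sum_{x\le\gamma/d_b}m_{x,\gamma}\le T\min\{1,4\gamma\alpha_b\}.\tag{7}$$

*Undirected graphs.* Fix a type, let $d=\gamma/x$, and choose $b$ with $d_b\le d<d_{b+1}$. Let $\tau_v$ be the first round in which $v$ has this type, and let $H=\{v:\tau_v<\infty\}$. By (6),
$$Q_{x,\gamma}\le(4/d)\,\mathbb E|H|.$$
Each $\pi_t(v)$ is a nonnegative martingale, so the maximal inequality gives $\mathbb E|H|\le2/x$.

Although its members may enter at different times, $H$ is sparse on average. On the event $\tau_v<\infty$, the maximal inequality started at $\tau_v$ gives
$$\mathbb E_{\tau_v}\big|\{u\in N(v):\tau_v\le\tau_u<\infty\}\big|\le\frac2x\sum_{u\in N(v)}\pi_{\tau_v}(u)\le2d.$$
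Charge each edge of $G[H]$ to an endpoint that entered first. By symmetry of $G$, the expected number of ordered pairs $a\to v$ in $H$ is at most $4d\,\mathbb E|H|$. Now apply (5) with $y=(d_b/(8d))\mathbf 1_H$ and take expectations. This gives $\mathbb E|H|\le16d\alpha_b$, and so
$$Q_{x,\gamma}\le\min\{64\alpha_b,\ 8/\gamma\}.\tag{8}$$

For fixed $\gamma$ and $b$ there are $2^b$ values of $x$. By (7) and (8), these types contribute at most
$$16\sqrt{T\lambda_b\min\{\gamma\alpha_b,\ 1/(\gamma\alpha_b)\}}.$$
The sum over $\gamma$ is bounded by two geometric series and is $O(\sqrt{T\lambda_b})$. Summing over $b$ proves the second claim.

*Directed graphs.* Apply (6) at the first round with $\pi_t(v)\in(x/2,x]$. The expected number of arms having such a round is at most $\min\{K,2/x\}$. Hence $\sum_\gamma\gamma Q_{x,\gamma}\le8\min\{xK,1\}$. With $Q_\gamma=\sum_{x\le\gamma}Q_{x,\gamma}$, we obtain
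$$\sum_{\gamma\le\theta}\gamma Q_\gamma\lesssim\ln(1+\theta K)\qquad(0<\theta\le1).\tag{9}$$
By (7) with $b=0$, the regret is
$$\lesssim\sqrt T\sum_\gamma\sqrt{\min\{\alpha,1/\gamma\}\,\gamma Q_\gamma}.$$
We split the sum into three ranges and use (9) in each.

- For $\gamma<1/K$, the terms are $O(\sqrt{\alpha\gamma K})$ and sum to $O(\sqrt\alpha)$.
- For $\gamma>1/\alpha$, they are $O(\sqrt{\ln(1+\gamma K)/\gamma})$ and sum to $O(\sqrt{\alpha\ln(2K/\alpha)})$.
- The remaining $O(\ln(2K/\alpha))$ terms sum to $O(\sqrt\alpha\ln(2K/\alpha))$ by Cauchy–Schwarz. □

**Lemma 13.** *Let $T\ge K^3$, and let $S$ be a set of $n\ge1$ arms, each observing at most $d$ arms of $S$. Then $R_T(G)\gtrsim\sqrt{T(n/d)\ln(1+d)}$.*

*Proof.* Under $P_0$, let the arms of $S$ have independent Bernoulli$(1/2)$ losses and all other arms loss $1$. Under $P_j$, lower the mean of $j\in S$ by $\eta$. The likelihood ratio of $i$ samples of arm $j$ has second moment at most $e^{4\eta^2i}$ under $P_0$.

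First use this construction with $[K]$ in place of $S$ and $\eta^2=\ln K/(8T)$. Some arm $j$ is played more than $T/2$ times with $P_0$-probability at most $1/K$. By Cauchy–Schwarz, this event has $P_j$-probability at most $K^{-1/4}$. This gives the classical bound $R_T\gtrsim\sqrt{T\ln K}$, which suffices when $n/d<1280$.

Now let $n/d\ge1280$, and put
$$m=\lceil320Td/n\rceil\le T/2,\qquad\eta^2=\frac{\ln(1+d)}{64m}.$$
Draw the successive observations of each arm in advance. Let $Z_j$ be the likelihood ratio of the first $2m$ observations of $j$. Then
$$P_j(Z_j>2\sqrt d)\le\frac{\mathbb E_0Z_j^2}{2\sqrt d}\le\frac{(1+d)^{1/8}}{2\sqrt d}\le0.55.$$

Let $E_j$ be the event that the number of plays of arms in $S$ observing $j$ reaches $m$ while at most $m$ plays have been made outside $S$. It depends on arm $j$ only through its first $2m$ observations. Apply Lemma 5 to the adjacency matrix of $G[S]$ and the variables $Z_j\mathbf 1\{Z_j\le2\sqrt d\}$. Take $M=d$, and let $mc_a$ be the number of plays of $a$. We get
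$$\sum_{j\in S}P_j(E_j,\ Z_j\le2\sqrt d)\le32dT/m+n/100\le0.11n.$$

Hence $P_j(E_j)\le2/3$ for some $j$. If $E_j$ fails, either $j$ is played at most $T/2$ times or more than $m$ plays are made outside $S$. The regret is therefore at least $\frac16\min\{\eta T,m\}$. Both terms are at least of the required order, since $m\le640Td/n$ and $m\ge T/K\ge\sqrt{TK}$. □

**Theorem 14.** *For every reflexive undirected graph $G$ and every $T\ge K^3$,*
$$\lambda\lesssim V_T(G)\lesssim\sum_b\lambda_b,\qquad\sqrt{T\lambda}\lesssim R_T(G)\lesssim\sqrt T\sum_b\sqrt{\lambda_b}.$$
*In particular,*
$$\sqrt{T\,V_T(G)/\kappa}\ \lesssim\ R_T(G)\ \lesssim\ \kappa\sqrt{T\,V_T(G)}.$$

*Proof.* The bounds on $R_T$ in the first display are Lemmas 12 and 13.

For the lower bound on $V_T$, we may take $b\ge1$, because $\lambda_0\le\lambda_1$. Let $S$ attain $n(d_b)$, and put $d=\min\{d_b,K\}\le|S|$. Set $r=1/K$ on $S$ and $r=1$ elsewhere. This is a $d$-light solution of (1) with $\varepsilon=1/K$. Only arms of $S$ count toward $k$ in Lemma 6, so $V_T\gtrsim(|S|/d)\ln(1+d)\gtrsim\lambda_b$.

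For the upper bound, divide (1) by $r_a$ and sum over $a\in S$. Since $r_v/r_a+r_a/r_v\ge2$, a set with $\rho_\varepsilon(S)\le d$ contains at most $d|S|$ ordered pairs $a\to v$. Let $d\in[d_b,d_{b+1})$ be a power of two. Then (5) with $y=(d_b/(2d))\mathbf 1_S$ gives $|S|\le4d\alpha_b$. Thus the indices with $d/2<\rho_{\varepsilon,n}\le d$ contribute at most $8\alpha_b$ to $\Lambda(\varepsilon)$. As $\rho_{\varepsilon,n}\ge1$, we obtain $\Lambda(\varepsilon)\le8\sum_b\lambda_b$. Now let $\varepsilon\to0$ in Lemma 4.

The last display follows from (4). □

*Example 15.* Include each undirected edge independently with probability $1/2$, and add all self-loops. Chernoff's inequality and a union bound give $n(d)\lesssim d+\ln K$ for all $d$, with high probability. Then $\sum_b\sqrt{\lambda_b}\lesssim\sqrt{\ln K}$. So for $T\ge K^3$ we have $V_T\asymp\ln K$ and $R_T\asymp\sqrt{T\ln K}$, as under full information. The bound of [5] is of order $\sqrt T\ln K$ here, since $\alpha\asymp\ln K$.

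For directed graphs, we let the unequal rates of Example 1 move along the tournament over time.

**Theorem 16.** *Let $T\ge K^3$. The maximum of $R_T(G)$ over reflexive graphs with $K$ arms and independence number $\alpha$ is $\asymp\sqrt{\alpha T}\ln(2K/\alpha)$.*

*Proof.* By Lemma 12, it suffices to prove the lower bound for $G_{K,\alpha}$. Let $m$ be the largest even integer with $m^2\le K/\alpha$. If $m<16$, apply Lemma 13 to a maximum independent set with $d=1$. Otherwise put
$$T_0=\lfloor T/m\rfloor,\qquad\eta=\frac1{80}\sqrt{\frac{\alpha m}{T_0}}\le\frac14,\qquad L=\eta T_0\ln\frac m2,\qquad x=\frac{\ln m}{44}.$$

Cut the first $m^2$ arms of each tournament into consecutive groups of $m$ arms, with indices $i=1,\dots,m$. Cut the first $mT_0$ rounds into epochs $s=0,\dots,m-1$ of length $T_0$. In epoch $s$, a group of index $i>s$ is *live*, and it and its arms have *height* $h_t=\eta/(i-s)$. All other arms have height $1/2$.

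Under $P_0$, the losses are independent Bernoulli variables with means $1/2+h_t(v)$. For an arm $j$ in group $g$, the law $P_j$ differs in two ways. While $g$ is live, arm $j$ has mean $1/2-h_t(g)$. Afterwards all losses are zero. Thus, while $g$ is live, playing $I_t\ne j$ has expected regret
$$w_t=h_t(I_t)+h_t(g)$$
relative to $j$, and no round has negative expected regret relative to $j$.

Consider the $\alpha m/2$ groups of index $i>m/2$. For each of them, let $\tau_g$ be the first round in which $w_1+\dots+w_t\ge L$. This happens while $g$ is live, because its heights over that period sum to $\eta T_0\sum_{k\le i}1/k\ge L$.

A round adds $h_t(g)^2$ to the *exposure* of a live group $g$ if $I_t$ observes one of its arms. Since $\sum_{k'\ge k}1/k'^2\le2/k$, the total exposure added in round $t$ is at most $2\eta h_t(I_t)$. Let $X_g$ be the exposure of $g$ before round $\tau_g$. The heights played before round $\max_g\tau_g$ sum to less than $L$, so $\sum_gX_g\le2\eta L$. We can therefore fix $g$ such that $E=\{X_g\ge x\}$ satisfies
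$$P_0(E)\le\frac{4\eta L}{\alpha mx}\le\frac{176}{6400}<\frac1{32}.$$

For $j\in g$, let $F_j$ be the event that $E$ fails and the plays of $j$ account for more than half of $w_1+\dots+w_{\tau_g}$. Stop in round $\tau_g$, or in the round where the exposure of $g$ reaches $x$ if that is earlier. Include the arm chosen in the stopping round but not its observations. This stopped history determines $E$ and every $F_j$. Let $Z_j$ be its likelihood ratio under $P_j$ relative to $P_0$.

One observation of $j$ at height $h$ has a likelihood ratio with second moment $1+4h^2/(1/4-h^2)\le e^{22h^2}$. Different arms are independent under $P_0$. Optional stopping therefore gives
$$\mathbb E_0Z_j^2\le e^{22x}=\sqrt m,\qquad\mathbb E_0[Z_jZ_{j'}]=1\quad(j\ne j').$$
In particular, the average of the $Z_j$ has second moment at most $2$. By Cauchy–Schwarz and the disjointness of the $F_j$,
$$\frac1m\sum_{j\in g}P_j(E)\le\sqrt{2P_0(E)}\le\frac14,\qquad\frac1m\sum_{j\in g}P_j(F_j)\le m^{-1/4}\le\frac12.$$
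So for some $j$, neither event occurs with $P_j$-probability at least $1/4$. The regret under $P_j$ is then at least $L/8\gtrsim\sqrt{\alpha T}\ln(2K/\alpha)$. □

## 6 Concluding Remark

Our bounds for individual graphs leave a factor $O(\ln\ln K)$. By Remark 11, closing this gap in the noise-free game requires a finer quantity than $U_T$. The regret upper bounds come from minimax duality and do not supply an efficient player. Two further questions remain open: whether $R_T\asymp\sqrt{TV_T}$ holds on all reflexive undirected graphs for large $T$, and which quantity gives the regret of an individual directed graph to this precision.
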